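# A SHORT PROOF THAT FIXED SCORE SCALING MISSES THE POSTERIOR MEAN OF GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion decoder can trade perceptual quality for lower distortion by multiplying its score by a constant. When the source is Gaussian, multiplier two carries each observation to its posterior mean. A recent paper proved that for every finite Gaussian mixture with at least two distinct components, the excess mean-squared error is bounded away from zero over all real multipliers. That proof approximates trajectories in the tails, using three bootstrap arguments and a boundary-layer estimate. We give a shorter proof of the full theorem. The behavior of the score on one ray forces the multiplier to be two. At that multiplier we compare Jacobian determinants, and an exact identity removes the need to approximate the trajectory. The proof uses only Gaussian calculus, Grönwall's inequality, and Liouville's formula.

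## 1 INTRODUCTION

A diffusion model reconstructs a signal by following the score of the noisy data back to noise level zero. Multiplying the score by a constant $\lambda$ changes the balance between distortion and perceptual quality, at no training cost. Wang et al. (2026) showed that for a Gaussian source the choice $\lambda=2$ returns the posterior mean, which has the least possible mean-squared error (MSE).

Anonymous (2026, Theorem 1) proved that no other finite Gaussian mixture model (GMM) has this property, and that tuning $\lambda$ cannot even make the excess MSE arbitrarily small. To our knowledge, theirs is the only earlier proof. It shows that exact recovery requires $\lambda=2$, and then finds an exponentially small discrepancy in the tails. Most of its work goes into locating the trajectory accurately enough to see that discrepancy.

We keep this two-stage plan and replace the trajectory analysis in both stages. The contributions are:

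- A reduction to $\lambda=2$ that needs the asymptotics of the score only on a single ray (Lemma 2).
- An exact formula for the Jacobian determinant of the endpoint map at $\lambda=2$, in terms of one posterior weight (Lemma 3).
- A proof that this determinant cannot match that of the posterior mean, because every non-dominant component contributes to the difference with the same sign (Lemma 4).

## 2 Related work

### 2.1 Score scaling in variance-preserving diffusion

Let $\beta>0$ be a locally integrable noise rate and let $\bar\alpha(\theta)=\exp(-\int_0^\theta\beta)$. At time $\theta$, the variance-preserving (VP) diffusion of Song et al. (2021) observes a source $X_0\in\mathbb R^d$ as

$$X_\theta=\sqrt{\bar\alpha(\theta)}\,X_0+\sqrt{1-\bar\alpha(\theta)}\,Z, \tag{1}$$

where $Z$ is an independent standard Gaussian. Write $q_\theta$ for the density of $X_\theta$. Fix $\theta_{\rm obs}>0$, and put $Y=X_{\theta_{\rm obs}}$ and $a=\bar\alpha(\theta_{\rm obs})\in(0,1)$. The decoder of Wang et al. (2026) solves the ordinary differential equation (ODE)

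$$\frac{d\xi_\theta}{d\theta}=-\frac{\beta(\theta)}2\bigl(\xi_\theta+\lambda\nabla\log q_\theta(\xi_\theta)\bigr),\qquad \xi_{\theta_{\rm obs}}=Y, \tag{2}$$

down to time zero and outputs $\xi_0$. Its MSE exceeds the minimum by

$$G(\lambda)=\mathbb E\bigl\|\xi_0-\mathbb E[X_0\mid Y]\bigr\|^2. \tag{3}$$

### 2.2 Gaussian mixture sources

Throughout, the source has density

$$p_0(x)=\sum_{k=1}^K\pi_k\,\mathcal N(x;\mu_k,\Sigma_k),\qquad \pi_k>0,\quad\sum_k\pi_k=1,\quad\Sigma_k\succ0, \tag{4}$$

where the pairs $(\mu_k,\Sigma_k)$ are distinct. This is the setting of Anonymous (2026). We take four ideas from that paper: the inward drift that excludes extreme multipliers, the use of a direction of maximal variance, the use of a generic ray, and the closing inequality $Q>2(1-e^{-Q/2})$. We assume none of its results.

### 2.3 Densities and Jacobians along diffusion flows

Liouville's formula underlies likelihood computation in continuous normalizing flows (Chen et al., 2018). Karczewski et al. (2024) study the case $\lambda=2$ under the name high-density ODE, and their Equation (22) gives the evolution of the log-density along it. Lemma 3 applies the same calculation to the ratio of the mixture to one component and combines it with Liouville's formula.

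Controlling such flows by a one-sided bound on the Hessian of the log-density is an idea from the work of Kim & Milman (2012), developed by Neeman (2022) and Mikulincer & Shenfeld (2023). We use it in Lemma 2. Wu et al. (2024) track a posterior component weight along guided GMM trajectories, as Lemma 4 does for the scaled flow.

## 3 Posterior-mean error for constant multipliers

### 3.1 The lower bound

**Theorem 1** (Anonymous, 2026)**.** *Let $d\ge1$ and $a\in(0,1)$, and let the source be given by Equation (4). If $K\ge2$, then*

$$\inf_{\lambda\in\mathbb R}G(\lambda)>0.$$

*If $K=1$, then $G(2)=0$. Hence some constant multiplier recovers the posterior mean exactly when the mixture is a single Gaussian.*

After a change of variables, the observation is $X_0+\sqrt\tau Z$. Let $T_\lambda$ be the endpoint map and $m$ the posterior mean. We first show that $\inf G=0$ implies $T_2=m$. Along any trajectory $x_t$ with $\lambda=2$, we then prove

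$$\det DT_2(x_\tau)=\frac{\det\Sigma_1}{\det(\Sigma_1+\tau I)}\left(\frac{w_1(0,x_0)}{w_1(\tau,x_\tau)}\right)^{2}\exp\int_0^\tau\|\nabla\log w_1(t,x_t)\|^2\,dt,$$

where $w_1$ is the posterior weight of the first component. In a tail where $w_1$ is close to one, the integral is of second order. To first order, the determinant therefore depends only on the two ends of the trajectory. If $T_2=m$, both ends are explicit, and substituting them gives $\det DT_2<\det Dm$, a contradiction. Appendix B contains the proof.

### 3.2 Comparison with the earlier proof

Table 1: The two proofs. Lemma numbers in the middle column refer to Anonymous (2026).

| Step | Earlier proof | This proof |
|---|---|---|
| Uniformity in $\lambda$ | Error bound on an annulus, and continuity of $G$ (Lemmas 8, 24) | The inward drift, applied at one point |
| Recovery forces $\lambda=2$ | Three classes of components, parallel and orthogonal equations, and a bootstrap in a tube (Lemma 19) | The score on one ray, and one Grönwall inequality |
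| Control of the path at $\lambda=2$ | A Gaussian reference path, a boundary layer, and two further bootstraps (Lemma 20) | One scalar differential inequality |
| $T_2\ne m$ | Endpoint expansions in the two leading components (Lemmas 20, 21) | An exact identity, and a sum of positive terms |

## 4 Conclusion

The lower bound for Gaussian mixtures follows from comparing how the flow and the posterior mean change volume. Equal and unequal covariances share the whole dynamical argument at $\lambda=2$. They are distinguished only in a final sign check.

## 5 Future Work and Limitations

Like the earlier proof, ours uses compactness and gives no numerical value for $\inf G$. An explicit bound in terms of the mixture parameters would be useful. The argument also needs one component to dominate along a ray, so it does not cover general infinite mixtures. We do not revisit the stability and discrete-time results of Anonymous (2026).

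## A NOTATION

Table 2: Notation for the proofs.

| Symbol | Meaning |
|---|---|
| $\tau=(1-a)/a$, $\ t\in[0,\tau]$ | Observed and running noise variance |
| $\Sigma_{k,t}=\Sigma_k+tI$ | Covariance of noisy component $k$ |
| $f_k(t,x)=\pi_k\mathcal N(x;\mu_k,\Sigma_{k,t})$ | Weighted component density |
| $p=\sum_kf_k$, $\ w_k=f_k/p$ | Mixture density and posterior weights |
| $s_k=\nabla\log f_k=-\Sigma_{k,t}^{-1}(x-\mu_k)$ | Component score |
| $s=\nabla\log p$ | Mixture score |
| $m(y)=y+\tau s(\tau,y)$ | Posterior mean, by Tweedie's formula (Efron, 2011) |

The operators $D$, $\nabla$ and $\Delta$ act in space. Positive constants $c,C$, and those implied by $O(\cdot)$, may change between lines. They depend only on the mixture, on $\tau$, and on $\lambda$ once it has been fixed. Asymptotic statements refer to $R\to\infty$ and are uniform in $t\in[0,\tau]$.

## B PROOFS

### B.1 ADDITIVE-NOISE FORMULATION

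The change of variables in Appendix C turns Equations (2) and (3) into

$$\dot x_t=-\frac\lambda2s(t,x_t),\quad x_\tau=y,\quad T_\lambda(y)=x_0,\qquad G(\lambda)=\int\|T_\lambda(y)-m(y)\|^2p(\tau,y)\,dy. \tag{5}$$

Differentiating $\log p$ twice, and using $\nabla w_k=w_k(s_k-s)$, gives

$$s=\sum_kw_ks_k,\qquad Ds=\sum_kw_k\bigl[(s_k-s)(s_k-s)^\top-\Sigma_{k,t}^{-1}\bigr]. \tag{6}$$

The eigenvalues of all $\Sigma_{k,t}$ lie in a compact subset of $(0,\infty)$. Hence, for some $B>0$,

$$\|s\|\le C(1+\|x\|),\qquad Ds\succeq-CI,\qquad \langle x,s\rangle\le-c\|x\|^2\ \text{ if }\|x\|\ge B. \tag{7}$$

We use the following textbook facts (Hartman, 2002). Since $s$ is smooth with linear growth, Equation (5) has a unique solution on $[0,\tau]$, which is smooth in $(\lambda,y)$. For fixed $\lambda$ it satisfies $\|x_t\|\le C(1+\|y\|)$. Its Jacobian obeys Liouville's formula, $\frac d{dt}\log\det D_yx_t=-\frac\lambda2\operatorname{div}s(t,x_t)$.

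### B.2 REDUCTION TO MULTIPLIER TWO

**Lemma 2** (A vanishing infimum forces recovery at $\lambda=2$)**.** *If $\inf_{\lambda\in\mathbb R}G(\lambda)=0$, then $T_2=m$ on $\mathbb R^d$.*

*Proof.* **The score on one ray.** Let $S$ be the largest eigenvalue of any $\Sigma_k$. Choose $j$ and a unit vector $v$ with $\Sigma_jv=Sv$. If $\Sigma_kv=Sv$, then $s_k(t,Rv)=-Rv/(S+t)+O(1)$. For every other $k$, maximality of $S$ gives $v^\top\Sigma_{k,t}^{-1}v\ge(S+t)^{-1}+c$ on $[0,\tau]$. For these $k$ we have $w_k\le f_k/f_j=O(e^{-cR^2})$ at $(t,Rv)$, while $s_k=O(R)$. Therefore

$$s(t,Rv)=-\frac{Rv}{S+t}+O(1),\qquad m(Rv)=\gamma Rv+O(1),\qquad\gamma=\frac S{S+\tau}\in(0,1). \tag{8}$$

**The infimum is attained.** Let $G(\lambda_n)\to0$. Since $p>0$, we may pass to a subsequence along which $T_{\lambda_n}\to m$ Lebesgue-almost everywhere. By Equation (8), the open set $\{y:B<\|m(y)\|<\|y\|\}$ is nonempty. Pick a point $y$ in it at which convergence holds, so that $B<\|T_{\lambda_n}(y)\|<\|y\|$ for large $n$.

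While $\|x_t\|\ge B$, Equation (7) shows that $\frac d{dt}\log\|x_t\|$ is at most $0$ if $\lambda\le0$, and at least $c\lambda/2$ if $\lambda\ge0$. Thus

$$\|T_\lambda(y)\|\ge\|y\|\quad(\lambda\le0),\qquad\|T_\lambda(y)\|\le\max\{B,\,e^{-c\lambda\tau/2}\|y\|\}\quad(\lambda\ge0).$$

So the $\lambda_n$ are eventually positive and bounded, and a subsequence converges to some $\lambda\ge0$. By continuity, $T_\lambda=m$ almost everywhere, and hence everywhere.

**The multiplier is two.** Fix this $\lambda$. Let $x_t$ be the trajectory with $x_\tau=Rv$, and put $z_t=\gamma(1+t/S)^{\lambda/2}Rv$. Equation (8) gives

$$x_0-z_0=m(Rv)-\gamma Rv=O(1),\qquad\dot z_t=-\frac\lambda2s(t,z_t)+O(1).$$

Since $\lambda\ge0$ and $Ds\succeq-CI$ everywhere,

$$\frac d{dt}\|x_t-z_t\|^2=-\lambda\langle x_t-z_t,\,s(t,x_t)-s(t,z_t)\rangle+O(\|x_t-z_t\|)\le C\bigl(1+\|x_t-z_t\|^2\bigr).$$

By Grönwall's inequality, $x_\tau-z_\tau=(1-\gamma^{1-\lambda/2})Rv$ stays bounded as $R\to\infty$. Hence $\lambda=2$. □

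### B.3 JACOBIAN DETERMINANTS AT MULTIPLIER TWO

From now on $\lambda=2$. For any labeling of the components, put

$$\psi=-\log w_1=\log(p/f_1),\qquad A=\Sigma_1\Sigma_{1,\tau}^{-1}=I-\tau\Sigma_{1,\tau}^{-1}\succ0.$$

Then $\nabla\psi=s-s_1$. Along a trajectory, write $\psi_t=\psi(t,x_t)$.

**Lemma 3** (Jacobian identity)**.** *For every $y$, with spatial derivatives of $\psi$ evaluated at $(t,x_t)$,*

$$2\dot\psi_t=\Delta\psi-\|\nabla\psi\|^2, \tag{9}$$

$$\log\det\bigl(A^{-1}DT_2(y)\bigr)=2\psi_\tau-2\psi_0+\int_0^\tau\|\nabla\psi\|^2\,dt. \tag{10}$$

*Proof.* Both $f=p$ and $f=f_1$ solve the heat equation $2\partial_tf=\Delta f$, so $2\partial_t\log f=\Delta\log f+\|\nabla\log f\|^2$. Subtracting the two equations and using $\dot x_t=-s$ gives

$$2\dot\psi_t=\Delta\psi+\|s\|^2-\|s_1\|^2-2\langle s-s_1,s\rangle=\Delta\psi-\|s-s_1\|^2.$$

This is Equation (9). Next, $\operatorname{div}s=\Delta\psi-\operatorname{tr}\Sigma_{1,t}^{-1}$ and $\int_0^\tau\operatorname{tr}\Sigma_{1,t}^{-1}\,dt=-\log\det A$. Liouville's formula therefore gives

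$$\log\det DT_2(y)=\int_0^\tau\operatorname{div}s\,dt=\log\det A+\int_0^\tau\Delta\psi\,dt.$$

Substituting for $\Delta\psi$ from Equation (9) proves Equation (10). □

**Lemma 4** (Determinant mismatch)**.** *If $K\ge2$, then $T_2\ne m$.*

*Proof.* **Choice of the observation.** For $j\ne k$, the polynomial $\log(f_j/f_k)(\tau,\cdot)$ has degree two if $\Sigma_j\ne\Sigma_k$, and degree one otherwise. Choose a unit vector $\omega$ at which none of the leading homogeneous parts vanishes. This is possible because their product is a nonzero homogeneous polynomial. On the ray $y=R\omega$, each of these polynomials has the same degree in $R$. Give label $1$ to the component whose $f_k(\tau,R\omega)$ is eventually largest. For the trajectory with $x_\tau=y$, we then have

$$0<\epsilon:=\psi_\tau=O(e^{-cR}).$$

Put $g_k=s_k-s_1$ and $H_k=\Sigma_{1,t}^{-1}-\Sigma_{k,t}^{-1}$. Equation (6) and the definition of $\psi$ give

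$$\nabla\psi=\sum_{k\ge2}w_kg_k,\qquad\nabla^2\psi=\sum_{k\ge2}w_k(g_kg_k^\top+H_k)-\nabla\psi\nabla\psi^\top,\qquad\sum_{k\ge2}w_k=1-e^{-\psi}\le\psi. \tag{11}$$

**The determinant of the flow.** Along the trajectory, $x_t=O(R)$, so $g_k=O(R)$. Also $H_k=O(1)$. Equation (11) therefore gives $\|\nabla\psi\|\le CR\psi_t$ and $\Delta\psi\ge-C\psi_t-\|\nabla\psi\|^2$. By Equation (9), $\dot\psi_t\ge-C(\psi_t+R^2\psi_t^2)$. Since $\psi_t>0$, this says

$$\frac d{dt}\bigl(\psi_t^{-1}+R^2\bigr)\le C\bigl(\psi_t^{-1}+R^2\bigr).$$

Integrating from $t$ to $\tau$ yields $\epsilon^{-1}\le e^{C\tau}(\psi_t^{-1}+R^2)$. Because $R^2\epsilon\to0$, it follows that $\psi_t=O(\epsilon)$ and $\nabla\psi=O(R\epsilon)$ on all of $[0,\tau]$. In particular, $\psi_t=\sum_{k\ge2}w_k(t,x_t)+O(\epsilon^2)$, and Equation (10) becomes

$$\log\det\bigl(A^{-1}DT_2(y)\bigr)=2\sum_{k\ge2}\bigl[w_k(\tau,y)-w_k(0,x_0)\bigr]+O(R^2\epsilon^2). \tag{12}$$

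**The determinant of the posterior mean.** From here on, evaluate $g_k$, $H_k$ and the derivatives of $\psi$ at $(\tau,y)$. Since $s=s_1+\nabla\psi$,

$$m(y)=\mu_1+A(y-\mu_1)+\tau\nabla\psi,\qquad A^{-1}Dm(y)=I+\tau A^{-1}\nabla^2\psi. \tag{13}$$

By Equation (11), $\nabla^2\psi=O(R^2\epsilon)$. Set $Q_k=\tau g_k^\top A^{-1}g_k$. The expansion $\log\det(I+M)=\operatorname{tr}M+O(\|M\|^2)$ gives

$$\log\det\bigl(A^{-1}Dm(y)\bigr)=\sum_{k\ge2}w_k(\tau,y)\bigl[Q_k+\tau\operatorname{tr}(A^{-1}H_k)\bigr]+O(R^4\epsilon^2). \tag{14}$$

**Comparison.** Suppose $T_2=m$. Subtract Equation (12) from Equation (14). Since $R^4\epsilon\to0$,

$$\sum_{k\ge2}w_k(\tau,y)\,b_k=o(\epsilon),\qquad b_k:=Q_k+\tau\operatorname{tr}(A^{-1}H_k)-2+2\,\frac{w_k(0,x_0)}{w_k(\tau,y)}. \tag{15}$$

The weights in this sum add up to $1-e^{-\epsilon}\sim\epsilon$. To reach a contradiction, it suffices to show that $\liminf b_k>0$ for each $k\ge2$.

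If $\Sigma_k\ne\Sigma_1$, then $\langle\omega,g_k\rangle=\frac d{dR}\log(f_k/f_1)(\tau,R\omega)$ has degree one in $R$. So $Q_k\to\infty$. The remaining terms of $b_k$ are bounded below, so $b_k\to\infty$.

If $\Sigma_k=\Sigma_1$, put $\delta=\mu_k-\mu_1\ne0$. Then $H_k=0$ and $g_k=\Sigma_{1,\tau}^{-1}\delta$, so $Q_k=\delta^\top(\Sigma_1^{-1}-\Sigma_{1,\tau}^{-1})\delta$ is a positive constant. Moreover,

$$\log\frac{w_k}{w_1}(t,x)=\log\frac{\pi_k}{\pi_1}+\delta^\top\Sigma_{1,t}^{-1}(x-\mu_1)-\frac12\delta^\top\Sigma_{1,t}^{-1}\delta.$$

Since $x_0=m(y)$, Equation (13) gives $\Sigma_1^{-1}(x_0-\mu_1)=\Sigma_{1,\tau}^{-1}(y-\mu_1)+o(1)$. Passing from $(\tau,y)$ to $(0,x_0)$ therefore changes the displayed expression by $-Q_k/2+o(1)$. At both points $w_1\to1$. Hence

$$b_k\to Q_k-2+2e^{-Q_k/2}>0,$$

because $e^{-q}>1-q$ for $q>0$. This contradicts Equation (15). □

*Proof of Theorem 1.* If $K\ge2$, Lemmas 2 and 4 give $\inf_\lambda G(\lambda)>0$. If $K=1$, the path $x_t=\mu_1+\Sigma_{1,t}\Sigma_{1,\tau}^{-1}(y-\mu_1)$ solves Equation (5) with $\lambda=2$ and has $x_0=m(y)$. So $G(2)=0$. □

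## C FROM VP DIFFUSION TO ADDITIVE NOISE

This change of variables is standard and is also used by Anonymous (2026). Put $t(\theta)=1/\bar\alpha(\theta)-1$, so that $t(0)=0$, $t(\theta_{\rm obs})=\tau$, and $t'=\beta/\bar\alpha$ almost everywhere. By Equation (1), $X_\theta/\sqrt{\bar\alpha(\theta)}$ has density $p(t(\theta),\cdot)$. Therefore

$$\nabla\log q_\theta(\xi)=\bar\alpha(\theta)^{-1/2}\,s\bigl(t(\theta),\,\bar\alpha(\theta)^{-1/2}\xi\bigr).$$

Let $x_t$ solve the ODE in Equation (5) with $y=Y/\sqrt a$. By the chain rule, $\xi_\theta=\sqrt{\bar\alpha(\theta)}\,x_{t(\theta)}$ is an absolutely continuous solution of Equation (2). It is the only one, because that vector field is locally Lipschitz in $\xi$ with a constant integrable in $\theta$. Thus $\xi_0=T_\lambda(Y/\sqrt a)$.

Finally, $Y/\sqrt a=X_0+\sqrt\tau Z$ has density $p(\tau,\cdot)$, and Tweedie's formula gives $\mathbb E[X_0\mid Y]=m(Y/\sqrt a)$. The expressions for $G$ in Equations (3) and (5) therefore agree.
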